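# Worst-case strength of circular-jump formulations for the diameter constrained minimum spanning tree problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gouveia, Leitner and Ljubić showed that the LP bound of the layered graph model for the diameter constrained minimum spanning tree problem can be half of the bound given by their circular-jump inequalities. This paper studies how far apart the two approaches can be on $n$ nodes, for even diameter limits $D$ and arbitrary nonnegative costs. The ratio is never below $1/n$. Circular-jump inequalities alone bring it down to $O(1/n)$ when $D$ may grow with $n$, and to $O(n^{-1/3})$ for every fixed $D\ge 6$. With cut circular-jump inequalities, the worst ratio is $\Theta(1/n)$ for every fixed $D\ge10$, on instances where the natural model is exact. Conversely, for every fixed $D\ge6$ there are instances where the layered bound is exact and positive, while all valid inequalities defined by partitions into at most $n-2D\sqrt n$ sets give the bound zero. For every fixed $D\ge6$, the layered model together with all circular-jump families still has integrality gap $\Theta(n)$.

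**Keywords:** Integer programming, Diameter constrained trees, Layered graphs, Integrality gaps

## 1 Introduction

Let $G=(V,E)$ be the complete graph on $n$ nodes, with edge costs $c_e\ge0$. The diameter constrained minimum spanning tree problem (DMSTP) asks for a cheapest spanning tree in which no path has more than $D$ edges. Throughout, $D=2R\ge4$ is even. A spanning tree is then feasible exactly when it can be rooted with depth at most $R$. We write $\mathrm{OPT}$ for the optimal cost and $\mathcal P$ for the convex hull of the incidence vectors $\chi(T)$ of feasible trees.

Two modeling approaches concern us. The first selects a center of the tree [4] and records the depth of each edge. It leads to the layered graph model of Gouveia, Simonetti and Uchoa [5], whose relaxation is integral on most of the instances they tested. The second builds on the jump inequalities of Dahl [1], see also [6]. Gouveia, Leitner and Ljubić [3] developed it into a model with one variable per edge. They introduced circular-jump inequalities, and generalized them by using more node sets and by adding a cutset.

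Theorem 19 of [3] shows that the layered bound can be half of the circular-jump bound. We know of no smaller ratio in the literature. The same paper reports sizeable gaps for the natural model in experiments, and asks for further inequalities that reduce them.

Large gaps are known for the directed Steiner relaxation on which the layered model is based [7, 9]. The gaps below have a different cause: the relaxation may spread the center over many nodes.

**Scientific Contribution.** We show how far the ratio $1/2$ can be lowered, and how little can be guaranteed by further inequalities of the same kind.

- The best possible replacement for $1/2$ has order $1/n$ (Theorems 1 and 2).
- For fixed $D\ge6$, circular jumps alone give the ratio $O(n^{-1/3})$, although the layered model satisfies each of them up to a factor $D/2$ (Theorem 3). For fixed $D\ge10$, adding cut circular jumps gives the optimal order $1/n$ (Theorem 4).
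- For fixed $D\ge6$, increasing the number of node sets gives no finite integrality gap, even with $n-2D\sqrt n$ sets and arbitrary coefficients (Theorem 5).
- For fixed $D\ge6$, adding all inequalities of [3] to the layered model leaves its gap at $\Theta(n)$ (Theorem 6).

We next recall the natural model. Its *tree constraints* are
$$x\ge0,\qquad x(E)=n-1,\qquad x(E(U))\le|U|-1\quad(\emptyset\ne U\subset V).$$
Let $S\subset V$ be possibly empty, and let $E[S]$ be the set of edges with at least one end in $S$. Partition $P=V\setminus S$ into nonempty sets $J_0,\dots,J_{m-1}$. A node of $J_i$ has *position* $i$, taken modulo $m$. For an edge $e$ inside $P$, let $d(e)$ be the cyclic distance between the positions of its ends. It is a *jump edge* if $d(e)\ge2$, and $CJ$ is the set of jump edges. The following inequalities are valid for $\mathcal P$ [3]:
$$x(CJ)+x(E[S])\ge|S|+\left\lfloor\frac{m-3}{D-1}\right\rfloor\qquad(m\ge D+2),\tag{1}$$
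$$\sum_{e\in CJ}\min\{\kappa,d(e)-1\}\,x_e+\kappa\,x(E[S])\ge\kappa(|S|+1)\qquad(m=D+\kappa+1,\ 2\le\kappa<D).\tag{2}$$
For $m=D+2$, inequality (1) is a *circular-jump inequality* (cJ) if $S=\emptyset$, and a *cut circular-jump inequality* (ccJ) otherwise. Larger $m$ gives the stretched families, and (2) gives the generalized families. The plain jump and circuit packing inequalities of [3] are implied by these.

We write $v_{\rm CJ}$ for the LP bound of the tree constraints with (cJ). The *natural model* consists of the tree constraints, (1) and (2), and its bound is $v_{\rm NAT}$. The bound of the layered model is $v_{\rm LG}$.

As in [3], we describe an instance by its edges of finite cost. All other edges have cost $\infty$, so their variables are zero. Since our relaxations are polytopes, a sufficiently large finite cost gives the same bounds. Validity always refers to the polytope $\mathcal P$ of the complete graph.

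**Outline of the Article.** Section 2 recalls the layered model and gives a way to construct fractional solutions for it. Section 3 contains the instances on which the natural model is stronger. Section 4 treats arbitrary inequalities defined by partitions, with proofs in the appendices. Section 5 lists what remains open.

## 2 Layered Graph Solutions

The layered graph has a root $\rho$ and copies $(v,h)$ of each $v\in V$, for $0\le h\le R$. It has an arc from $\rho$ to each $(v,0)$, and an arc from $(u,h-1)$ to $(v,h)$ for all $u\ne v$ and $1\le h\le R$. The relaxation asks for arc values $X\ge0$ such that:

- the values $y_v$ on the arcs $\rho\to(v,0)$ sum to one;
- for each $v$, the values on arcs entering copies of $v$ sum to one;
- $X(\delta^-(W))\ge1$ whenever $\rho\notin W$ and $W$ contains all copies of some node.

The value $x_e$ is the sum of $X$ over the copies of $e$, in both directions and all layers. We call such an $x$ a *layered solution*. It satisfies the tree constraints, because $x(E(U))=|U|-X(\delta^-(W))$ when $W$ consists of the copies of $U$.

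By the max-flow min-cut theorem, the third condition says that for each $t\in V$ the capacities $X$ support a unit flow from $\rho$ to the copies of $t$. This flow saturates all arcs leaving $\rho$. It therefore decomposes into walks to $t$ with at most $R$ edges, and those starting at $v$ have total weight $y_v$.

The usual shortest path argument for Steiner problems gives a first bound.

**Theorem 1.** *Every instance satisfies $v_{\rm LG}\ge\mathrm{OPT}/n\ge v_{\rm NAT}/n\ge v_{\rm CJ}/n$.*

*Proof.* Let $\ell(v,t)$ be the least cost of a path from $v$ to $t$ with at most $R$ edges. The flow to $t$ gives $v_{\rm LG}\ge\sum_v y_v\,\ell(v,t)$. For fixed $v$, the union of these paths over all $t$ contains a feasible tree, so $\sum_t\ell(v,t)\ge\mathrm{OPT}$. Summing over $t$ proves the first inequality. The others follow from validity. □

The next lemma lets $k$ different centers share a subtree $F$, while paying only a fraction $1/k$ of its cost.

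**Lemma 1.** *Let $F$ be a tree in $G$, rooted at $z$, of depth at most $R-g$. Let $M_1,\dots,M_k$ partition $V(F)\setminus\{z\}$. For each $i$, let $T_i$ be a rooted tree on $V\setminus M_i$, of depth at most $R$, in which $z$ has depth $g$. Then*
$$x=\frac1k\Big(\chi(F)+\sum_{i=1}^k\chi(T_i)\Big)$$
*is a layered solution, and $T_1\cup F$ contains a feasible tree.*

*Proof.* Embed each $T_i$ in the layered graph according to depth, including the arc from $\rho$ to its root. Embed $F$ starting at $(z,g)$. Give each embedded tree weight $1/k$.

A node of $M_i$ is entered once by $F$ and once by each $T_l$ with $l\ne i$. Any other node is entered once by each $T_l$. Thus the first two conditions hold.

To reach a node $t$, send $1/k$ along each $T_l$ that contains $t$. If $t\in M_i$, send the remaining $1/k$ along $T_i$ to $(z,g)$ and then along $F$. Each embedded tree is used at most once, so the capacities are respected.

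Finally, in $T_1\cup F$ every node is within $R$ edges of the root of $T_1$. □

## 3 Comparison to (Cut) Circular-Jump Inequalities

### 3.1 A Single Circular-Jump Inequality

Let $\gamma$ be the largest odd integer not exceeding $R$. We first determine by how much a layered solution can violate one circular-jump inequality. The example develops the cycle with a chord used in [3].

**Theorem 2.** *Every layered solution satisfies $x(CJ)\ge1/\gamma$ for every inequality* (cJ). *For each even $D\ge6$, there is an instance with $n=D+1+\lceil D/4\rceil$ nodes such that $v_{\rm CJ}=\mathrm{OPT}=1$ and $v_{\rm LG}=1/\gamma$.*

*Proof.* Let $d(v,i)$ be the cyclic distance from the position of $v$ to position $i$. For each of the $2R+2$ positions put
$$W_i=\{(v,h): d(v,i)\le R-h\}.$$
This set contains all copies of the nodes in $J_i$, so $X(\delta^-(W_i))\ge1$. An arc leaving $\rho$ enters exactly $2R+1$ of these sets.

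An arc from $(u,h-1)$ to $(v,h)$ enters $W_i$ only if $d(v,i)\le R-h$ and $d(u,i)\ge R-h+2$. In that case $\{u,v\}$ is a jump edge. The two conditions hold for $2(R-h)+1$ and $2h-1$ positions, respectively. These are odd numbers with sum $2R$, so the smaller is at most $\gamma$. Adding the cut constraints gives $2R+1+\gamma\,x(CJ)\ge2R+2$, which is the first claim.

For the example let $g=(\gamma-1)/2\ge1$. The edges of cost zero are a cycle on nodes $v_i$, $i\in\mathbb Z_{2R+2}$, a path $w_1,\dots,w_g$, and all edges between this path and $\{v_{-1},v_0,v_1\}$. The edge $e=\{w_g,v_{R+1}\}$ has cost one. Give $v_i$ position $i$ and every $w_h$ position $0$. Then (cJ) reads $x_e\ge1$. Hence $v_{\rm CJ}\ge1$ and $v_{\rm LG}\ge1/\gamma$.

Apply Lemma 1 with $z=w_g$ and $M_i=\{v_{R+1+i}\}$, for the $\gamma$ indices $-g\le i\le g$. The tree $F$ consists of $e$ and the cycle edges among these nodes. Its depth is $g+1\le R-g$.

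To form $T_i$, delete $v_{R+1+i}$ from the cycle and root the remaining path at $v_i$. If $i=0$, attach $w_1$ to $v_0$. Otherwise attach $w_1,\dots,w_{|i|}$ to $v_{\operatorname{sgn}i}$. Attach every remaining $w_h$ to $w_{h-1}$. Then $w_g$ has depth $g$, and the lemma gives $v_{\rm LG}\le1/\gamma$ and $\mathrm{OPT}\le1$. □

For $D=6$ we obtain the ratio $1/3$ on nine nodes. As $D$ grows the ratio is $(5/2+o(1))/n$, which matches Theorem 1 up to a constant. For $D=4$ we have $\gamma=1$, so $v_{\rm LG}\ge v_{\rm CJ}$ always holds.

### 3.2 Circular-Jump Inequalities for Fixed Diameter

For relaxations that are closed under increasing coordinates, the strength of a family of inequalities is determined by its most violated member (Goemans [2]). Theorem 2 might therefore suggest that $v_{\rm LG}\ge v_{\rm CJ}/\gamma$. This is false. A subtour constraint can combine many small violations into a large one.

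**Theorem 3.** *For each even $D\ge6$ and infinitely many $n$, there is an instance with $v_{\rm CJ}>0$ and*
$$\frac{v_{\rm LG}}{v_{\rm CJ}}\le3\left(\frac Dn\right)^{1/3}.$$

*Proof.* Let $k\ge2$ and $N=2k^2$. Indices $i,l$ range over $1,\dots,k$, and $\mu$ over $1,\dots,N$. The edges of cost zero form:

- a clique on $r_1,\dots,r_k$;
- a path $o_1,\dots,o_{R-2}=z$, with $o_1$ joined to every $r_l$;
- paths $r_l,u_{l,1},\dots,u_{l,R-1}=w_l$;
- paths $q^\mu_{i,1},\dots,q^\mu_{i,R}=t^\mu_i$, with $q^\mu_{i,1}$ joined to every $r_l$ with $l\ne i$;
- nodes $j_\mu$, each joined to every $w_l$ and to $t^\mu_1,\dots,t^\mu_k$.

The edges $e_\mu=\{z,j_\mu\}$ have cost one. There are $n=(N+1)(kR+1)+R-3\le2Dk^3$ nodes.

*The layered bound.* Let $F$ consist of all edges $e_\mu$ and $\{j_\mu,t^\mu_i\}$, and let $g=R-2$. Put every $t^\mu_i$ in $M_i$, and also put every $j_\mu$ in $M_1$.

Root $T_i$ at $r_i$. Attach to $r_i$ the other clique nodes, the node $o_1$, and every $q^\mu_{l,1}$ with $l\ne i$. Attach every $q^\mu_{i,1}$ to another clique node. Add all the listed paths, omitting the nodes $t^\mu_i$. If $i\ne1$, attach every $j_\mu$ to $w_i$. All depths are at most $R$, so Lemma 1 gives $v_{\rm LG}\le N/k$.

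*The circular-jump bound.* Work modulo $2R+2$. Start with position $-1$ for the clique, $h-1$ for all nodes $o_h$, $u_{l,h}$, $q^\mu_{l,h}$, and $R-2$ for all $j_\mu$. No edge of finite cost is a jump edge. Now fix $\mu$ and $i$, and change the following positions:
$$r_i\mapsto0,\qquad u_{i,h}\mapsto h,\qquad j_\mu\mapsto R,\qquad q^\mu_{i,h}\mapsto-1-h.$$
Every position is occupied, and $t^\mu_i$ has position $R+1$. The jump edges of finite cost are $e_\mu$ and the edges $\{j_\mu,w_l\}$ with $l\ne i$. Thus (cJ) gives
$$x_{e_\mu}+\sum_{l\ne i}x_{j_\mu w_l}\ge1.$$
Put $a_\mu=x_{e_\mu}$ and $b_\mu=\sum_lx_{j_\mu w_l}$. Summing over $i$ gives
$$a_\mu\ge k-(k-1)(a_\mu+b_\mu).$$
The subtour constraint on $z$, all $w_l$ and all $j_\mu$ gives $\sum_\mu(a_\mu+b_\mu)\le N+k$. Consequently
$$v_{\rm CJ}\ge kN-(k-1)(N+k)=N-k(k-1)\ge N/2.$$
The ratio is at most $2/k\le2(2D/n)^{1/3}\le3(D/n)^{1/3}$. □

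### 3.3 Cut Circular-Jump Inequalities for Fixed Diameter

The previous proof needs about $k^2$ copies of its main structure to overcome the term $k$ in the subtour constraint. With a cutset, one copy is enough. We place whole paths in $S$, and use further circular jumps to force the edges that connect their starting points.

**Theorem 4.** *For each even $D\ge10$ and each $n\ge4D$, there is an instance with*
$$v_{\rm NAT}=\mathrm{OPT}=1\qquad\text{and}\qquad v_{\rm LG}\le\frac{3D}{n}.$$
*The tree constraints,* (cJ) *and* (ccJ) *already give the bound one.*

*Proof.* Let $k=\lfloor(n-R-1)/(3R-3)\rfloor$, so that $k\ge2$ and $n\le3Dk$. The edges of cost zero form:

- a star with center $o$ and leaves $r_1,\dots,r_k$;
- a pendant path with $R-1$ edges at $o$, and one with $R-2$ edges at each $r_l$;
- paths $\Pi_l$ with $R-2$ edges from $r_l$ to a common node $j$;
- paths $j=\lambda_{i,0},\lambda_{i,1},\dots,\lambda_{i,R}=q_i$, for $i=1,\dots,k$;
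- nodes $s_l$, each joined to $r_l$ and to every $q_i$ with $i\ne l$.

This uses $R+1+3k(R-1)$ nodes. Any remaining nodes are attached to $o$ as leaves at cost zero. The edge $e=\{o,j\}$ has cost one.

*Step 1: The layered bound.* Take $z=o$ and $g=1$. Let $F$ consist of $e$ and the paths $j,\lambda_{i,1},\lambda_{i,2},\lambda_{i,3}$. Its depth is $4\le R-1$. Put $\lambda_{i,3}$ in $M_i$, and put the other nodes of $F-o$ in $M_1$.

Root $T_i$ at $r_i$. Include the star, all pendant paths and leaves, all paths $\Pi_l-j$, and all edges $\{r_l,s_l\}$. These nodes have depth at most $R$. Complete the tree as follows.

- For $l\ne i$, attach $q_l$ to $s_i$ and follow its path back to $\lambda_{l,3}$, which has depth $R-1$.
- Attach $q_i$ to some $s_l$ with $l\ne i$, and follow its path back to $\lambda_{i,4}$, which has depth $R$.
- If $i\ne1$, reach $j$ along $\Pi_i$ at depth $R-2$, and continue from $j$ to all $\lambda_{l,1}$ and $\lambda_{l,2}$.

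Lemma 1 gives $v_{\rm LG}\le1/k\le3D/n$ and $\mathrm{OPT}\le1$. It remains to show that $x_e\ge1$ whenever $x$ has finite cost and satisfies the tree constraints, (cJ) and (ccJ).

*Step 2: The star is forced.* Delete $\{o,r_l\}$ from the graph of finite-cost edges. The graph stays connected. The neighborhoods of $o$ and $r_l$ are disjoint, and no edge joins them because $\Pi_l$ has at least three edges. Hence $o$ and $r_l$ are at distance at least four. The far ends of their pendant paths are at distance at least $(R-1)+4+(R-2)=D+1$.

Partition the nodes by their distance from one of these ends, merging all distances from $D+1$ on. The only possible jump edge of finite cost is $\{o,r_l\}$. Thus (cJ) gives $x_{or_l}\ge1$.

*Step 3: An upper bound.* Put $\zeta_l=x(\Pi_l)-(R-3)$. The node $o$ and the paths $\Pi_l$ together have $2+k+k(R-3)$ nodes. Their subtour constraint and Step 2 give
$$x_e+\sum_l\zeta_l\le1.\tag{3}$$

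*Step 4: Lower bounds.* Fix $i$. Let $S$ consist of the inner nodes of the paths $\Pi_l$ with $l\ne i$, so $|S|=(k-1)(R-3)$. Assign positions modulo $2R+2$ as follows, where $l\ne i$.

| Nodes | Positions |
|---|---|
| $\Pi_i$, from $r_i$ to $j$ | $0,1,\dots,R-2$ |
| $\lambda_{i,h}$ | $R-2+h$ |
| $\lambda_{l,h}$ | $R-2-h$ |
| $s_l$ | $-3$ |
| $r_l$ | $-2$ |
| $o$ and $s_i$ | $-1$ |

Pendant paths and leaves receive the position of the node to which they are attached. Every position is occupied. The node $q_i$ has position $2R-2\equiv-4$, and every other $q_l$ has position $-2$. It follows that $e$ is the only jump edge of finite cost. The finite-cost edges of $E[S]$ are those of the paths $\Pi_l$ with $l\ne i$. Thus (ccJ) reads
$$x_e+\sum_{l\ne i}\zeta_l\ge1.\tag{4}$$
Adding (4) over all $i$ and subtracting $k-1$ times (3) leaves $x_e\ge1$. □

By Theorems 1 and 4, the worst value of $v_{\rm LG}/v_{\rm NAT}$ is $\Theta(1/n)$ for every fixed even $D\ge10$.

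## 4 Partition Inequalities

Call $\alpha x\ge\alpha_0$ a *$p$-partition inequality* if it is valid for $\mathcal P$ and $V$ has a partition into at most $p$ sets such that $\alpha_{uv}$ depends only on the sets containing $u$ and $v$. No cyclic structure is required, and the coefficients are arbitrary.

Inequalities (1) and (2) are $(m+1)$-partition inequalities. For $p=n$ every valid inequality qualifies, and the resulting bound is exact. The next result shows that a finite integrality gap requires $p=(1-o(1))n$.

**Theorem 5.** *For each even $D\ge6$ and infinitely many $n$, there is an instance with $v_{\rm LG}=\mathrm{OPT}=1$ and a point of cost zero that satisfies the natural model and all $p$-partition inequalities with $p\le n-2D\sqrt n$.*

*Proof.* See Appendix 1. □

Each model can thus be exact where the other is poor. Imposing both does not change the order of the worst-case gap.

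**Theorem 6.** *Let $D\ge6$ be even and $5D\le p\le k$. There is an instance with $n=k(R+1)+2R$ nodes and $\mathrm{OPT}=1$ that has a layered solution of cost $p/k\le pD/n$ satisfying the natural model and all $p$-partition inequalities.*

*Proof.* See Appendix 2. □

Take $p=5D$ and use Theorem 1. For these $n$, the integrality gap of the layered model with all inequalities of [3] lies between $n/(5D^2)$ and $n$.

## 5 Conclusions

The inequalities of [3] can improve the layered bound by a factor of order $n$, and no valid inequalities can do better. They do not, however, improve the order of its worst-case gap for fixed even $D\ge6$. Without the layered model, a finite gap requires inequalities that distinguish almost all nodes from one another.

Three questions remain. i) For circular jumps alone and fixed even $D\ge6$, we place the worst ratio only between $1/n$ and $O(n^{-1/3})$. The same range remains for the full natural model when $D\in\{6,8\}$. ii) Odd diameters, where the center is an edge, are not treated here. iii) Our costs are not metric, so the results do not quantify the gaps observed in [3] on Euclidean instances.

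## Appendix 1: Proof of Theorem 5

**Step 1: The instance.** Let $k=2^\nu$ with $\nu\ge5$. The functions $\mathbb F_2^\nu\to\mathbb F_2$ of degree at most two form a space of dimension $1+\nu+\binom\nu2\ge2\nu+4$. Choose a subspace of dimension $2\nu+4$ that contains all affine functions. Writing its members as sign vectors gives a set $U\subset\{\pm1\}^k$ with $|U|=16k^2$ and two properties.

- Distinct members differ in at least $k/4$ coordinates. This is the minimum distance of the second order Reed–Muller code [8].
- Any three coordinates of a uniformly random member are independent and uniform, because three distinct points of $\mathbb F_2^\nu$ are affinely independent.

The nodes are the members of $U$, together with $2k$ *special* nodes $(l,\tau)$, where $1\le l\le k$ and $\tau=\pm1$. For $a=(l,\tau)$ write $\bar a=(l,-\tau)$. Join each $u\in U$ to the $k$ nodes $(l,u_l)$, and attach a pendant path with $R-2$ edges to each special node. These edges have cost zero. The edges $\{a,\bar a\}$ have cost one. We have
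$$n=16k^2+k(D-2),\qquad p_0:=16k^2-40k=n-k(D+38)\ge n-2D\sqrt n.$$

**Step 2: The layered bound is exact.** A special node $a$ reaches every special node other than $\bar a$ by at most two edges of cost zero. After adding $\{a,\bar a\}$, all nodes are within $R$ edges of $a$. Hence $\mathrm{OPT}\le1$.

Consider the flow to the far end of the pendant path at $a$. A walk that starts off this path must reach $a$ within two steps. A non-special node on the pendant path at $b$ cannot do so when $a\notin\{b,\bar b\}$. Therefore $y$ is supported on $U$ and the special nodes.

A walk that starts at $\bar a$, or at a neighbor of $\bar a$ in $U$, can reach $a$ within two steps only along the arc from $\bar a$ to $a$. The copies of this arc thus have total value at least
$$y_{\bar a}+\sum_{u\in U\text{ adjacent to }\bar a}y_u.$$
Summing over $a$ gives $v_{\rm LG}\ge1$.

**Step 3: The point of cost zero.** Put $\eta=(2k-1)/|U|<1/(8k)$. Let $x^*$ equal $1$ on the pendant paths, $(1+\eta)/k$ on each edge $\{u,(l,u_l)\}$, and $0$ elsewhere.

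Fix a $p_0$-partition inequality $\alpha x\ge\alpha_0$. In Steps 4 and 5 we construct a random feasible tree $T$ of the complete graph with $\mathbb E[\alpha\chi(T)]=\alpha x^*$. This proves $\alpha x^*\ge\alpha_0$.

There are at least $(|U|-p_0)/2=20k$ disjoint pairs in $U$ such that each pair lies in one set of the partition. By averaging, some coordinate $i$ distinguishes at least $5k$ of these pairs. Keep exactly $5k$ of them, and call the two members of each pair *partners*.

For $\sigma=\pm1$ let $U_\sigma=\{u:u_i=\sigma\}$. Let $\pi_\sigma$ be the uniform distribution on the $5k$ members of $U_\sigma$ that have a partner. For $l\ne i$ put $\beta^\sigma_l=\sum_u\pi_\sigma(u)u_l\in[-1,1]$, and let $l'$ be the successor of $l$ in a cyclic order of the coordinates other than $i$. For $u\in U_\sigma$ define
$$\omega^\sigma_l(u)=\frac1{k-1}\left(\frac{2k-1+\beta^\sigma_lu_l-\beta^\sigma_{l'}u_{l'}}{8k^2}-\pi_\sigma(u)\right).$$
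These numbers are nonnegative, since $(2k-3)/(8k^2)\ge1/(5k)$. Independence of the coordinates $i,l,l'$ gives
$$\sum_u\omega^\sigma_l(u)=2,\qquad\sum_u\omega^\sigma_l(u)u_l=0.$$
So $\omega^\sigma_l$ restricts to a probability distribution on each set $\{u\in U_\sigma:u_l=\tau\}$. Summing over $l$, the terms with $\beta$ cancel and
$$\pi_\sigma(u)+\sum_{l\ne i}\omega^\sigma_l(u)=2\eta.\tag{5}$$

**Step 4: Attaching the special nodes.** Choose $\sigma$ uniformly and root $T$ at $r=(i,\sigma)$. For $l\ne i$, draw the parent of $(l,\tau)$ from $\omega^\sigma_l$ restricted to $u_l=\tau$. Draw the parent $u^*$ of $\bar r$ from $\pi_\sigma$. Attach every chosen parent to $r$, and include all pendant paths.

Let $v^*$ be the partner of $u^*$. Then $\alpha_{u^*\bar r}=\alpha_{v^*\bar r}$, so when evaluating $\alpha$ we may count $\{v^*,\bar r\}$ in place of $\{u^*,\bar r\}$. The substituted edge lies in the support of $x^*$. Edges are counted with multiplicity.

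Consider the edges joining special nodes to their parents, after this substitution. Let $f(u,a)$ be the expected number of them equal to $\{u,a\}$, and let $\theta(u)$ be the probability that $u$ is a chosen parent. Taking partners maps $\pi_{-\sigma}$ to $\pi_\sigma$. Hence (5) gives
$$\sum_af(u,a)=\eta,\qquad\theta(u)\le\eta.$$

**Step 5: Attaching the other nodes.** If $u\in U$ is not a chosen parent, attach it to $a=(l,u_l)$ with probability
$$\frac{(1+\eta)/k-f(u,a)-\theta(u)\,\mathbf 1[l=i]}{1-\theta(u)}.$$
These $k$ numbers sum to one. They are nonnegative because $2\eta<1/k$.

The result is a spanning tree in which special nodes have depth at most two and nodes of $U$ have depth at most $3\le R$. It is therefore feasible. After the substitution, each edge has expected multiplicity exactly $x^*_e$. This proves $\mathbb E[\alpha\chi(T)]=\alpha x^*$.

**Step 6: The remaining inequalities of the natural model.** For large $k$, the previous steps cover the tree constraints, all inequalities (2), and inequalities (1) with $m<p_0$. Let $H$ be the set of non-jump edges inside $P$. Given $x(E)=n-1$, inequality (1) is equivalent to
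$$x(H)\le|P|-1-\left\lfloor\frac{m-3}{D-1}\right\rfloor.\tag{6}$$
If $m\ge p_0$, any three sets of the partition contain at most $n-p_0+3=O(Dk)$ nodes. Each special node then meets $O(Dk)$ edges of $H$, and
$$x^*(H)\le2k(R-2)+2k\cdot O(Dk)\cdot\frac2k=O(Dk).$$
The right-hand side of (6) is at least $4m/5-1=\Omega(k^2)$. So (6) holds for all sufficiently large $k$. □

## Appendix 2: Proof of Theorem 6

**Step 1: The instance.** The edges of cost zero form:

- a clique on $r_1,\dots,r_k$;
- paths $o_1,\dots,o_R=j$ and $o'_1,\dots,o'_R$, with $o_1$ and $o'_1$ joined to every $r_l$;
- paths $q_{i,1},\dots,q_{i,R}=t_i$ for $i=1,\dots,k$, with $q_{i,1}$ joined to every $r_l$ with $l\ne i$, and $t_i$ joined to $j$.

The edge $e=\{o_{R-2},j\}$ has cost one. There are $n=k(R+1)+2R\le kD$ nodes.

A node within $R$ edges of $o'_R$ lies in the clique or on the path $o'_1,\dots,o'_R$. Without $e$, the node $r_i$ is at distance $R+1$ from $t_i$, and every $o'_h$ is at distance at least $R+1$ from $t_1$. Thus $\mathrm{OPT}\ge1$.

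Define a spanning tree $B_i$ rooted at $r_i$. Attach to $r_i$ the other clique nodes, $o_1$, $o'_1$, and every $q_{l,1}$ with $l\ne i$. Attach $q_{i,1}$ to another clique node. Include all path edges except $\{q_{i,R-1},t_i\}$, and attach $t_i$ to $j$.

Every $t_l$ is a leaf of $B_i$, and only $t_i$ has depth greater than $R$. Replacing $f=\{o_{R-1},j\}$ by $e$ gives a feasible tree $B_i^*$, so $\mathrm{OPT}=1$. Put
$$x^{(s)}=\frac1k\sum_i\chi(B_i)+\frac sk\big(\chi(e)-\chi(f)\big).$$
We show that $x^{(p)}$, which has cost $p/k$, is the required point.

**Step 2: It is a layered solution.** Apply Lemma 1 with $z=o_{R-2}$ and $g=R-2$. Let $F$ consist of $e$ and all edges $\{j,t_i\}$. Take $M_1=\{j,t_1\}$, $M_i=\{t_i\}$ for $i>1$, and $T_i=B_i-M_i$. The lemma yields $x^{(1)}$. The point $x^{(k)}$ is the average of the feasible trees $B^*_i$. By convexity, $x^{(p)}$ is a layered solution.

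**Step 3: Partition inequalities.** Fix a $p$-partition inequality $\alpha x\ge\alpha_0$. Call $t_1,\dots,t_k$ terminals. Choose a set $K$ of exactly $p$ indices that contains every $i$ for which $t_i$ is the only terminal in its set. Then $x^{(p)}$ is the average of the trees $B_i^*$ for $i\in K$ and $B_i$ for $i\notin K$.

Order the terminals in each set cyclically. For $i\notin K$, let $t_{i^+}\ne t_i$ be the successor of $t_i$, and make two changes.

- In $B_i$, move the leaf $t_i$ from $j$ to $q_{i^+,R-1}$.
- In some $B^*_l$ with $l\in K\setminus\{i^+\}$, move the leaf $t_{i^+}$ from $q_{i^+,R-1}$ to $j$.

The map $i\mapsto i^+$ is injective, so the changes do not interfere with one another. Each new parent has depth $R-1$, so all $k$ trees are now feasible. Since $t_i$ and $t_{i^+}$ lie in the same set, the two changes cancel under $\alpha$. Hence $\alpha x^{(p)}\ge\alpha_0$.

**Step 4: The remaining inequalities of the natural model.** Since $p\ge5D=10R$, only inequalities (1) with $m\ge10R$ remain. We check their equivalent form (6) for each tree $B\in\{B_i,B_i^*\}$.

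Let the forest $(P,B\cap H)$ have $C$ components, so that it has $|P|-C$ edges. Every component of $B-r_i$ has at most $R+1$ nodes. A component of the forest that contains $r_i$ meets at most $2R+2$ positions, because all its nodes other than $t_i$ are within $R$ non-jump edges of $r_i$. Therefore $m\le2R+2+(C-1)(R+1)$, and
$$C-1\ge\frac m{R+1}-2\ge\frac{m-3}{2R-1}.$$
The last inequality is equivalent to $m(R-2)\ge(R+1)(4R-5)$, which holds for $m\ge10R$ and $R\ge3$. Thus each of these trees satisfies (6), and so does their convex combination $x^{(p)}$. □
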